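# Mixing and Voting Strategies for the Distributed Perceptron: $N$ Rounds Are Worth $N^2$ Shards

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative parameter mixing trains a linear model on $S$ shards of data by repeatedly averaging local weight vectors. We ask how many rounds of communication are needed to match the test error of serial training. Suppose each shard holds $m$ independent examples, separable with radius-to-margin ratio $\rho$. We give a mixing strategy whose test error after $N$ rounds is $O(\rho^2/(m\min\{S,N^2\}))$. Our main theorem shows that, for large shards and $S\le\rho^{4/3}$, no protocol that returns a weight vector does better, up to a factor polylogarithmic in $S$. The bound holds for binary classification, with unlimited local computation and arbitrary messages of total length $m^{1/6}$. About $\sqrt S$ rounds are therefore necessary and sufficient. In contrast, a vote among three weight vectors reaches the serial error rate in two rounds.

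## 1 Introduction

A standard way to train the structured perceptron (Collins, 2002) on a cluster is the iterative parameter mixing of McDonald et al. (2010). Their analysis bounds the number of training mistakes, while their experiments concern test accuracy. In those experiments a single mixing step fell well short of serial training, and repeated mixing closed the gap. Adding shards slowed convergence, until further shards increased the training time.

This leaves open whether the slowdown belongs to one algorithm or to the problem. Since the shards are samples from the same distribution, a better local learner or a richer message might remove it. For smooth, strongly convex estimation problems, a single averaging step already suffices once the shards are large (Zhang et al., 2013).

In this paper we determine what a round of communication is worth. One shard of $m$ examples gives test error of order $\rho^2/m$, and the pooled data gives $\rho^2/(Sm)$. Say that a strategy is *worth $k$ shards* if its worst-case test error is of order $\rho^2/(km)$. We show that:

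1. $N$ rounds of parameter mixing with momentum are worth $\min\{S,N^2\}$ shards (Theorem 2).
2. For large shards, no $N$-round protocol with limited communication that returns a weight vector is worth more, up to logarithmic factors in $S$ (Theorem 4).
3. Two rounds are worth all $S$ shards if the result may be a vote among three weight vectors (Theorem 3).

The second statement is the main result. Its sharp form requires $m$ to be exponential in $N^3\,\mathrm{polylog}\,S$. For polynomially large shards we prove the weaker limit $N^3$, which still forces about $S^{1/3}$ rounds.

## 2 Related Work

McDonald et al. (2010) bound the total number of mistakes under uniform mixing by $S\rho^2$. Jain et al. (2026) extend this style of analysis to stale and noisy updates. For separating a given binary training set, $\tilde\Theta(\rho^{2/3})$ matrix-vector products are necessary and sufficient for deterministic algorithms (Kornowski and Shamir, 2025; Karmarkar et al., 2026). These results concern the training set, and do not measure the benefit of random sharding.

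The closest work is in convex optimization. Arjevani and Shamir (2015) prove round lower bounds under a linear-span assumption. They note that their bounds do not cover randomly partitioned data, and they ask for multi-round bounds without structural assumptions. Lee et al. (2015) treat random partitions. They obtain $\tilde\Theta(\sqrt{\text{condition number}/m})$ rounds within a class of first-order methods, which anticipates our square root. Our lower bound concerns the classification error of a linear model, and it allows the shards to exchange raw examples or anything else. Dagan and Feldman (2020) and Salehkaleybar et al. (2021) also allow arbitrary messages, but only one round.

Distributed boosting reaches error $\epsilon$ in $O(\log(1/\epsilon))$ rounds on arbitrary shards (Balcan et al., 2012; Daumé et al., 2012). Kane et al. (2019) separate proper from improper learning in a model where examples are transmitted. Our voting strategy is an online, two-round arrangement of the three-classifier construction of Schapire (1990).

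Our mixing strategy applies the accelerated method of Lan (2012), analyzed as in Woodworth and Srebro (2021), to Moreau envelopes of the shards (compare Dinh et al., 2020). The lower bound borrows the chain constructions of the optimization literature, the intuition of pointer chasing (Nisan and Wigderson, 1993), and double sampling (Vapnik and Chervonenkis, 1971). Its new ingredients are a chain with constraints at many scales and a hiding lemma for shards whose contents overlap.

## 3 Structured Perceptron on Random Shards

An example $(\mathbf x,\mathbf y)$ has finitely many *difference vectors* $\mathbf z=\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')\in\mathbb R^M$, one for each incorrect output $\mathbf y'$. A weight vector $\mathbf w$ *errs* on the example if $\mathbf w\cdot\mathbf z\le0$ for one of them, so ties count as errors. When it errs, the perceptron adds such a $\mathbf z$ to $\mathbf w$. We write $\mathrm{err}(\mathbf w)$ for the probability of erring on a fresh example.

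A distribution is *$\rho$-separable* if, after a common rescaling, all difference vectors satisfy $\|\mathbf z\|\le1$ and $\mathbf w^*\cdot\mathbf z\ge1$ for some $\mathbf w^*$ with $\|\mathbf w^*\|\le\rho$. In the usual notation, $\rho=R/\gamma$. The following facts are classical.

**Theorem 1.** *On $\rho$-separable data, the perceptron started at zero makes at most $\rho^2$ mistakes. In one pass over $n$ independent examples, the vector held before a uniformly random step has expected error at most $\rho^2/n$. If $\rho\ge2$ and $n,M\ge\rho^2$, every learner has expected error at least $\rho^2/(16n)$ on some $\rho$-separable binary problem.*

*Proof.* For the mistake bound see Novikoff (1962) and Collins (2002). The expected number of mistakes is the sum of the expected errors of the vectors held, which gives the second claim. For the third (Ehrenfeucht et al., 1989), label $\lfloor\rho^2\rfloor$ orthonormal inputs at random and give all but one of them mass $1/n$. Each light input is unseen with probability at least $1/4$, and is then misclassified with probability at least $1/2$. □

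Each of $S$ shards holds $m$ independent examples from the same distribution. In each of the $N$ rounds of a *protocol*, every shard posts a $b$-bit message. The message may depend arbitrarily on the shard's data, on posts from earlier rounds, and on shared and private random bits. The result is computed from the posts and the shared bits. The total communication is $C=NSb$.

## 4 Distributed Training Strategies

### 4.1 Accelerated Parameter Mixing

Let $\mathcal K_i$ be the set of $\mathbf w$ with $\mathbf w\cdot\mathbf z\ge1$ for every difference vector of shard $i$. In Figure 1, each active shard projects a common vector onto its set $\mathcal K_i$. This is a convex quadratic program, whose cost we do not count. The projections are mixed uniformly, and momentum is applied.

> **AcceleratedParamMix**
> 1. $K=\min\{N-1,\lfloor\sqrt{S-1}\rfloor\}$; $\mathbf w_0=\mathbf v_0=\mathbf 0$
> 2. for $n:1..K$, with $\theta=2/(n+1)$ and $\alpha=n/16$
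> 3. &emsp; $\tilde{\mathbf w}=(1-\theta)\mathbf w_{n-1}+\theta\mathbf v_{n-1}$
> 4. &emsp; $K$ unused shards post their projections of $\tilde{\mathbf w}$; let $\bar{\mathbf w}$ be the mean †
> 5. &emsp; $\mathbf v_n=$ projection of $\mathbf v_{n-1}+\alpha(\bar{\mathbf w}-\tilde{\mathbf w})$ onto the ball of radius $\rho$
> 6. &emsp; $\mathbf w_n=(1-\theta)\mathbf w_{n-1}+\theta\mathbf v_n$
> 7. An unused shard makes one pass from $\mathbf w_K$; on each example it adds one $\mathbf z$ with $\mathbf w\cdot\mathbf z\le1/4$, if there is one
> 8. It posts the vector held before a uniformly random step ‡

Figure 1: Mixing with momentum. † Posts are rounded independently and without bias, with mean squared error at most $1/K^2$. ‡ Rounded to within distance $1/4$. Every post takes $O(M\log(2MS\rho))$ bits.

**Theorem 2.** *For any $\rho$-separable distribution, Figure 1 uses at most $N$ rounds and returns $\mathbf w$ with*
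$$\mathbb E\,\mathrm{err}(\mathbf w)\le\frac{512\,\rho^2}{m\min\{S,N^2\}}.$$

*Proof.* Let $F_i(\mathbf w)=\frac12\mathrm{dist}(\mathbf w,\mathcal K_i)^2$ and $F=\mathbb EF_i$. These functions are convex and 1-smooth, and they vanish at $\mathbf w^*$. The gradient $\nabla F_i(\mathbf w)$ is $\mathbf w$ minus its projection, so $\|\nabla F_i\|^2=2F_i$. Hence $\tilde{\mathbf w}-\bar{\mathbf w}=\nabla F(\tilde{\mathbf w})+\boldsymbol\xi$, where, given the past, $\boldsymbol\xi$ has mean zero and
$$\mathbb E\|\boldsymbol\xi\|^2\le(2F(\tilde{\mathbf w})+K^{-2})/K.$$

Put $A_n=n(n+1)/32$ and $\mathbf d=\mathbf v_n-\mathbf v_{n-1}$. Then $\theta A_n=\alpha$, $(1-\theta)A_n=A_{n-1}$ and $\alpha\theta\le1/8$. Smoothness and convexity give
$$A_nF(\mathbf w_n)\le A_{n-1}F(\mathbf w_{n-1})+\alpha\nabla F(\tilde{\mathbf w})\cdot(\mathbf v_n-\mathbf w^*)+\tfrac14\|\mathbf d\|^2,$$
and line 5 gives
$$\alpha(\nabla F(\tilde{\mathbf w})+\boldsymbol\xi)\cdot(\mathbf v_n-\mathbf w^*)\le\tfrac12\|\mathbf v_{n-1}-\mathbf w^*\|^2-\tfrac12\|\mathbf v_n-\mathbf w^*\|^2-\tfrac12\|\mathbf d\|^2 .$$
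Let $\Phi_n=\mathbb E[A_nF(\mathbf w_n)+\frac12\|\mathbf v_n-\mathbf w^*\|^2]$. Adding the two inequalities and using $-\alpha\boldsymbol\xi\cdot\mathbf d\le\alpha^2\|\boldsymbol\xi\|^2+\frac14\|\mathbf d\|^2$, we get
$$\Phi_n\le\Phi_{n-1}+\alpha^2\,\mathbb E\|\boldsymbol\xi\|^2 .$$

Distance is 1-Lipschitz, so $F(\tilde{\mathbf w})\le2F(\mathbf w_{n-1})+4\theta^2\rho^2$. For $n\ge2$ we have $4\alpha^2\le A_{n-1}$, and for $n=1$ we have $F(\tilde{\mathbf w})\le\rho^2/2$. In both cases
$$\Phi_n\le(1+1/K)\Phi_{n-1}+\rho^2/(7K).$$
Thus $\Phi_K\le e(\frac12+\frac17)\rho^2\le2\rho^2$ and $\mathbb EF(\mathbf w_K)\le128\rho^2/(K+1)^2$. The last bound also holds when $K=0$.

Let $i$ be the final shard, and let $\mathbf u$ be the projection of $\mathbf w_K$ onto $\mathcal K_i$. Each update in line 7 lowers $\|\mathbf w-\mathbf u\|^2$ by at least $1/2$, so there are at most $4F_i(\mathbf w_K)$ updates. A fresh example therefore triggers an update of the selected vector with probability at most $4\mathbb EF(\mathbf w_K)/m$. On all other examples, the rounded vector is correct. Finally, $(K+1)^2\ge\min\{S,N^2\}$. □

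### 4.2 Two-Round Voting

Figure 2 uses perceptrons $\mathbf a^{(i)}$ and $\mathbf b^{(i)}$ for each shard $i$, and one further perceptron $\mathbf c$. All start at zero. A vote returns any output on which two of its three members agree.

> **TwoRoundVote**
> 1. Let $n=\lfloor Sm/2\rfloor$. Draw shared, independent, uniform shard indices $i_1,\dots,i_n$. The example at time $t$ is the next unused example of shard $i_t$.
> 2. *Round 1.* Shard $i$ trains $\mathbf a^{(i)}$ on its own examples and posts those on which it errs.
> 3. *Round 2.* Shard $i$ trains $\mathbf b^{(i)}$ on the union of its own examples and all round-1 posts. It posts those of its own examples on which $\mathbf b^{(i)}$ errs.
> 4. Train $\mathbf c$ on all posted examples.
> 5. Draw $t,i,j$ uniformly and independently. Return the vote of $\mathbf a^{(i)},\mathbf b^{(j)},\mathbf c$ as they stood before time $t$.

Figure 2: Voting. Posts carry time stamps, and every perceptron reads its examples once, in time order.

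**Theorem 3.** *For any $\rho$-separable distribution and $Sm\ge2$, each shard in Figure 2 posts at most $\rho^2$ examples per round. The expected error of the vote is at most $9\rho^2/(Sm)+Se^{-m/6}$.*

*Proof.* Theorem 1 bounds the posts, and the posts determine every update of every perceptron. By a Chernoff bound, some shard runs out of examples with probability at most $Se^{-m/6}$. At this cost we may treat the shards as unlimited.

The vote errs only if two members err. Given the past, the index $i_t$ is uniform and the example at time $t$ is fresh. So the probability that $\mathbf a^{(i)}$ and $\mathbf b^{(j)}$ both err on a test example is $1/n$ times the expected number of times at which $\mathbf a^{(i_t)}$ and $\mathbf b^{(j)}$ both err. At each such time the example is posted in round 1, and $\mathbf b^{(j)}$ updates. There are at most $\rho^2$ such times.

Similarly, $\mathbf c$ updates whenever it errs together with $\mathbf a^{(i_t)}$, or together with $\mathbf b^{(i_t)}$. The three pairs contribute at most $3\rho^2/n\le9\rho^2/(Sm)$. □

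## 5 Limits of Parameter Mixing

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $\rho\ge2$, $S\le\rho^{4/3}$, $M\ge c\rho^2\ln m$ and $\Lambda=(\log_24S)^c$. Consider any $N$-round, $C$-bit protocol that returns a weight vector $\mathbf w\in\mathbb R^M$.*

*(a) If $m\ge(C+\rho)^5\exp(\Lambda N^3)$, then on some $\rho$-separable binary problem*
$$\mathbb E\,\mathrm{err}(\mathbf w)\ge\frac{\rho^2}{\Lambda\,m\min\{S,N^2\}}.$$

*(b) If $m\ge(C+\rho)^5(4S)^c$, the same holds with $N^3$ in place of $N^2$.*

The proof plants rare examples that force large weights to propagate through many layers. Each shard sees only short fragments of this structure, mixed with fragments of decoys. We show that each round follows the structure for only a few layers, and that stopping early is costly.

If $N^2>S$, both claims follow from Theorem 1. We assume $N^2\le S$ from now on.

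### 5.1 Construction

A *ladder* has $W$ chains and nodes $(t,i)$, for layers $0\le t\le T$ and chains $1\le i\le W$. Here $T=N\sigma$, and $\sigma$ is the *stage length*. The ladder also has a *height* $h$ and a family of *blocks* $A\subseteq\{1,\dots,W\}$, each with a *rate* $\lambda_A\le1/2$. For each $t\ge1$ and each block $A$, there is an *edge* $(t,A)$ of rate $\lambda_A$. It touches the nodes $(t-1,i)$ and $(t,i)$ for $i\in A$. Let $E$ be the set of edges.

**The wide ladder**, for part (a). Identify the chains with $\{0,1\}^d$, so that $W=2^d$. A block of depth $j$ consists of the chains with a given prefix of length $j$. We use all blocks at the depths
$$d_0=0,\qquad d_{k+1}=\min\{d,\lfloor3d_k/2\rfloor+1\},$$
stopping at the first $r$ with $d_r=d$. Singletons have *weight* 1, and blocks of depth $j<d$ have weight $2^{-j/4}$. Set
$$L=2d+\lceil\log_2100S\rceil,\qquad\ell=8^rL,\qquad\sigma=L\ell,\qquad h=7.$$
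The rate of a block is its weight divided by $2\ell$.

Take the least $d\ge1$ with $W\ge T^2$. Since $T$ is nondecreasing in $d$, we have $W<2T^2$. Since $r=O(\log d)$, we have $d=O(\log4S)$ and $\sigma\le(\log_24S)^{O(1)}$. The *decoy ladder* is the same ladder.

**The thin ladder**, for part (b). Let $L$ be the least positive integer with $2^L\ge100SNL$. Take $W=1$, rate $1/2$, $\sigma=L$ and $h=2T+4$. The decoy ladder is a single chain of $L$ edges of rate $1/2$.

Let $D=\lceil c_0\rho^2\ln m\rceil$ for a large constant $c_0$. A *labelling* $\omega$ gives each node an independent uniform vector in $\{\pm D^{-1/2}\}^D$. Edge $(t,A)$ then has the vector
$$\mathbf a=\frac1{\sqrt{2|A|}}\sum_{i\in A}\big(\omega(t-1,i)-\omega(t,i)\big).$$

Independently label $P$ *true* ladders and $Q$ decoy ladders, where
$$P=\Big\lfloor\frac{\rho^2}{204h^2WT}\Big\rfloor,\qquad Q=\Big\lfloor\frac m{2|E|}\Big\rfloor.$$
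In both constructions $h^2WT=O(T^3)$. If $P=0$, then $T^2=\Omega(\rho^{4/3})=\Omega(S)$. In that case $N^2=\Omega(S/\sigma^2)$, and Theorem 1 again suffices. So assume $P\ge1$, which gives $P=\Omega(\rho^2/T^3)$.

Define a distribution of vectors $\mathbf z\in\mathbb R^{1+D}$ as follows.

- Each edge of each ladder, with rate $\lambda$ and vector $\mathbf a$, contributes $(1,\mathbf a)$ and $(1,-\mathbf a)$, each with mass $\lambda/(4m)$. These masses total at most $1/2$.
- The remaining mass is divided equally among the *anchors*. These are $(1,\pm\mathbf e_k)$ for each coordinate vector $\mathbf e_k\in\mathbb R^D$, and $(-1,\omega(0,i)/h)$ for each layer-0 node of each true ladder.

To obtain a binary problem, draw $y\in\{\pm1\}$ uniformly and put $\mathbf x=y\mathbf z$ and $\mathbf f(\mathbf x,y)=y\mathbf x/2$. The difference vector is then $\mathbf z$. Unused coordinates are zero.

**Lemma 1.** *With probability at least $0.99$, this distribution is $\rho$-separable.*

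*Proof.* Let $G$ be the matrix whose columns are all the node labels. For fixed $\mathbf p,\mathbf q$ and $0<\epsilon<1$, the inequality $|G\mathbf p\cdot G\mathbf q-\mathbf p\cdot\mathbf q|\le\epsilon\|\mathbf p\|\|\mathbf q\|$ fails with probability at most $4e^{-\Omega(\epsilon^2D)}$ (Achlioptas, 2003, with polarization).

Let $\mathbf p$ equal $2h$ on true nodes and $0$ on decoy nodes, and put $\mathbf v^*=G\mathbf p$. Then $\|\mathbf p\|^2\le8h^2PWT\le\rho^2$. Every edge vector is $G\mathbf q$ for a unit vector $\mathbf q$ orthogonal to $\mathbf p$. Take $\epsilon=1/(2\rho)$ and a union bound over $O(m)$ pairs. We obtain:

- $|\mathbf v^*\cdot\mathbf a|\le1/2$ and $\|\mathbf a\|^2\le2$ for all edges;
- $\mathbf v^*\cdot\omega(0,i)\ge2h-1/2$ on true ladders;
- $\|\mathbf v^*\|^2\le2\|\mathbf p\|^2$.

Hoeffding's inequality also gives $\|\mathbf v^*\|_\infty\le1/2$. For large $c_0$, all of these hold with probability $0.99$. Then $(1,\mathbf v^*)\cdot\mathbf z\ge1/2$ and $\|\mathbf z\|^2\le3$ throughout, so $R^2/\gamma^2\le12(1+2\|\mathbf p\|^2)\le\rho^2$. □

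### 5.2 The Cost of Stopping Early

A vector that is correct on all anchors can be scaled to $(1,\mathbf v)$ with $\|\mathbf v\|_\infty<1$. Fix a true ladder and put $s_{t,i}=\mathbf v\cdot\omega(t,i)$. The anchors give $s_{0,i}>h$. Call an edge *violated* if $|\mathbf v\cdot\mathbf a|\ge1$. The vector then errs on one of that edge's two examples.

**Lemma 2.** *If $\sum_i|s_{T,i}|\le4W$, then the violated edges have total rate at least $\lambda^*$. Here $\lambda^*=T/(32\ell)$ for the wide ladder and $\lambda^*=1/2$ for the thin ladder.*

*Proof.* On the thin ladder, the absence of violations would give $s_{T,1}>h-\sqrt2T>4$.

On the wide ladder, let $V_t$ be the total weight of the violated edges $(t,A)$, and let $V=\sum_tV_t$. Put $\delta_{t,i}=0$ if $(t,\{i\})$ is violated, and $\delta_{t,i}=s_{t-1,i}-s_{t,i}$ otherwise. Thus $|\delta_{t,i}|\le\sqrt2$.

Fix $t$. Call a block *dirty* if its edge is violated or if it contains a singleton whose edge is violated. Any other block $A$ is *clean* and satisfies $\sum_{i\in A}\delta_{t,i}\le\sqrt{2|A|}$.

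Starting from the depth-0 block, split dirty blocks into their children until only clean blocks and dirty singletons remain. Dirty singletons contribute zero. A dirty block of depth $j<d$ has children of depth $j'\le3j/2+1$, so its clean children contribute at most
$$2^{j'-j}\sqrt{2W2^{-j'}}\le2\sqrt W\,2^{-j/4}.$$
The dirty non-singleton blocks have total weight at most $7V_t$, because $\sum_{j\ge0}2^{-j/4}<7$. Hence $\sum_i\delta_{t,i}\le\sqrt{2W}+14\sqrt W\,V_t$. Since $T\le\sqrt W$,
$$\sum_{t,i}\delta_{t,i}\le\sqrt2\,W+14\sqrt W\,V.\tag{A1}$$

On a chain with no violated singleton, the $\delta_{t,i}$ telescope to at least $7-|s_{T,i}|$. There are at most $V$ other chains, and each contributes at least $-\sqrt2T$. Therefore
$$\sum_{t,i}\delta_{t,i}\ge3W-(7+\sqrt2T)V\ge3W-9\sqrt W\,V.\tag{A2}$$
Together, A1 and A2 give $V\ge(3-\sqrt2)\sqrt W/23\ge T/16$. □

Both ladders use $O(T^3)$ of the squared norm of the separator, but abandoning the wide one costs about $T/\ell$ times more. This accounts for the difference between $N^2$ and $N^3$.

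### 5.3 What One Shard Sees

Give each shard a Poisson number of examples with mean $2m$, and run the protocol on the first $m$ (arbitrarily, if there are fewer). This changes the outcome with probability at most $Se^{-m/4}\le0.01$.

A shard now receives each edge of rate $\lambda$ an independent $\mathrm{Poisson}(\lambda)$ number of times. Call the resulting multiset of edges of a ladder its *pattern*. Patterns are independent of labellings. For a pattern $\phi$, write $\phi[\omega]$ for the corresponding multiset of edge vectors. The *components* of a pattern are obtained by linking edges that touch a common node.

Let $\mu$ be the law of the pattern of a decoy ladder. If that ladder has $k$ edges, put $\kappa=16^{-k}4^{-L}$. Note that $\mu(\emptyset)\ge\kappa$. A pattern of a true ladder is *good* if:

- **(G1)** For each $1\le n\le N$, no component touches both a layer $\le(n-1)\sigma$ and a layer $\ge n\sigma$.
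- **(G2)** Each component is, up to a shift of layers, a decoy pattern $\chi$ with $\mu(\chi)\ge\kappa$.

**Lemma 3.** *For a given true ladder, the patterns of all $S$ shards are good with probability at least $0.97$.*

*Proof.* Rates are at most $1/2$, so $\sum_\chi\sqrt{\mu(\chi)}\le(\sum_{j\ge0}2^{-j/2})^k\le4^k$. Hence a draw $\phi$ from $\mu$ has $\mu(\phi)<\kappa$ with probability at most $4^k\sqrt\kappa=2^{-L}$. Erasing all copies of an edge cannot lower $\mu$. Applying this to the whole wide ladder, or to each run of $L$ edges of the thin ladder, gives G2.

Except with probability $WT2^{-L}$, no chain has $L$ consecutive singleton edges present. This gives G1 for the thin ladder. Its total failure probability per shard is at most $2T2^{-L}\le0.02/S$.

For the wide ladder, divide the indices $t$ of each stage into $L$ windows of length $\ell$. Call a window *sparse* if every non-singleton block has at most seven edges present in it. A window fails to be sparse with probability at most
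$$\sum_{j\ge0}2^j\big(2^{-j/4}/2\big)^8<1/2.$$
Windows are independent, so every stage has a sparse window except with probability $N2^{-L}$.

Divide a sparse window into eight equal intervals, and choose one with no edge of the depth-0 block present. For each child block, choose an eighth of that interval with none of the child's edges present, and continue down. The last non-singleton blocks receive intervals of length $L$. Within these, each chain $i$ chooses an index $t_i$ at which its singleton edge is absent.

Every block $A$ now has an interval that contains $t_i$ for all $i\in A$ and in which no edge of $A$ is present. So each present edge has all its nodes in $\{(t,i):t<t_i\}$, or none. This gives G1. The failure probability per shard is at most $(1+WT+N)2^{-L}\le0.03/S$. □

### 5.4 Hiding Among Decoys

All shards sample from the same decoys, so messages can carry information about other shards' inputs. We handle this with a bound strong enough for a union bound over all transcripts.

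Let $Y=(\omega_1,\dots,\omega_Q)$ be the decoy labellings. For a function $g$ on multisets of vectors, define
$$\langle g\rangle_Y=\mathbb E\,g\Big(\sum_j\phi_j[\omega_j]\Big),$$
where the $\phi_j$ are independent draws from $\mu$ and $Y$ is held fixed.

**Lemma 4.** *Let $g>0$ satisfy $\sup g/\inf g\le e^B$ with $B\ge1$. Let $\mu(\chi)\ge\kappa$ and $0<\tau\le1$. Put $g^\omega(X)=g(X+\chi[\omega])$ and*
$$\Delta(Y,\omega)=\min\big\{1,\ \big|\ln\langle g^\omega\rangle_Y-\ln\langle g\rangle_Y\big|\big\},\qquad\bar\Delta(Y)=\mathbb E_\omega\Delta(Y,\omega).$$
*Then*
$$\Pr_Y[\bar\Delta(Y)>\tau]\le4\exp\Big(-\frac{\tau^3\kappa\sqrt Q}{64B^{3/2}}\Big).$$

*Proof.* Put $\epsilon=2B^{3/2}/(\kappa\sqrt Q)$. First fix any tuple $Y$ with at least $Q/2$ entries. Reweight the product law of the patterns by the density $g/\langle g\rangle_Y\le e^B$, and let $\nu_j$ be the marginals of the result. Relative entropy with respect to a product measure is superadditive, so $\sum_j\mathrm{KL}(\nu_j\|\mu)\le B$.

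For $\xi\in\{\emptyset,\chi\}$, let
$$u_j=\frac{\nu_j(\xi)}{\mu(\xi)}=\frac{\mathbb E[g\mid\phi_j=\xi]}{\langle g\rangle_Y}.$$
By the inequalities of Pinsker and Jensen, $\mathrm{avg}_j|u_j-1|\le\sqrt{B/Q}/\kappa$. Since $|\ln u_j|\le B$, we have $|\ln u_j|\le2B|u_j-1|$. Thus $\mathrm{avg}_j|\ln u_j|\le\epsilon$.

Write $Y-j$ for $Y$ with entry $j$ deleted. The two conditional expectations above are $\langle g\rangle_{Y-j}$ and $\langle g^{\omega_j}\rangle_{Y-j}$. Hence
$$\mathrm{avg}_j\,\Delta(Y-j,\omega_j)\le2\epsilon.\tag{A3}$$
Applying the case $\xi=\emptyset$ to both $g$ and $g^\omega$ gives, for every $\omega$,
$$\mathrm{avg}_j\,|\Delta(Y,\omega)-\Delta(Y-j,\omega)|\le2\epsilon.\tag{A4}$$

Now let $Y$ have $Q$ entries, and put $s=\lfloor\tau/(16\epsilon)\rfloor\le Q/2$. The lemma is trivial if $s=0$. Otherwise delete a uniformly random set $I$ of $s$ entries, one at a time. By A4,
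$$\mathbb E_I|\bar\Delta(Y)-\bar\Delta(Y-I)|\le2s\epsilon.$$
By A3 for the first deletion, A4 for the others, and symmetry,
$$\mathbb E_I\,\mathrm{avg}_{j\in I}\,\Delta(Y-I,\omega_j)\le2s\epsilon.$$
For every $Y$, the two quantities therefore sum to at most $8s\epsilon\le\tau/2$ with probability at least $1/2$ over $I$. If also $\bar\Delta(Y)>\tau$, then
$$\bar\Delta(Y-I)-\mathrm{avg}_{j\in I}\,\Delta(Y-I,\omega_j)>\tau/2.$$
For random $Y$, given $I$ and $Y-I$, the deleted labellings are independent and uniform. By Hoeffding's inequality, the last event has probability at most $e^{-s\tau^2/2}$. So $\Pr[\bar\Delta(Y)>\tau]\le2e^{-s\tau^2/2}$, which implies the claim. □

### 5.5 One Stage per Round

Set
$$\eta=\frac1{100SN},\qquad\tau=\frac\eta{2|E|},\qquad\beta=\frac{\tau\,4^{-C}}6,\qquad B=\ln\frac2\beta.$$

**Lemma 5.** *Suppose $\tau^3\kappa\sqrt Q\ge64B^{5/2}$, and fix a true ladder. There is a simulated transcript that equals the real one with probability at least $0.9$ and has the following property. The layer-$T$ labels of this ladder are independent of the joint collection of the simulated transcript, the shared bits and all other labels.*

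*Proof.* Condition on the shared bits and on the labellings of the other true ladders. Also condition on the patterns $\phi_1,\dots,\phi_S$ of the chosen ladder. Its labelling $\omega$ and the decoy labellings $Y$ remain independent and uniform. If some pattern is not good, use a constant simulated transcript. By Lemma 3 this costs probability $0.03$, so assume that all are good.

*The real process.* Let $X$ be a shard's multiset of edge vectors from the chosen ladder and the decoys. The shard's full input can be generated from $X$, the layer-0 labels and private randomness. To do so, add signs, class labels, anchors and examples from the other true ladders, and shuffle.

Let $\Pi$ be a history of $n-1$ rounds. Let $g_{i,\Pi}(X)$ be the probability that shard $i$, holding $X$ and shown the other shards' posts in $\Pi$, makes its own posts in $\Pi$. Let $g_{i,\Pi,u}(X)$ be the probability that it does so and then posts $u$. These functions depend on $\omega$ only through layer 0, and they do not depend on $Y$. Put
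$$q_u=\big\langle g_{i,\Pi,u}(\,\cdot+\phi_i[\omega])\big\rangle_Y,\qquad q=\sum_uq_u=\big\langle g_{i,\Pi}(\,\cdot+\phi_i[\omega])\big\rangle_Y.$$
Given $Y$ and $\omega$, the shards' inputs are independent. So the probability of $\Pi$ is the product over shards of their values $q$. Given $\Pi$, the next posts are independent, with laws $q_u/q$.

*The simulation.* Let $\psi_{i,n}$ consist of the components of $\phi_i$ that touch a layer $\le(n-1)\sigma$. Call the other components *far*. Define $q'_u$ and $q'$ as above, with $\psi_{i,n}$ in place of $\phi_i$. In round $n$, the simulation draws the post of shard $i$ from $q'_u/q'$, using a fixed post if $q'=0$.

By G1, the first $n$ simulated rounds use $\omega$ only on layers below $n\sigma$. Taking $n=N$ gives the claimed independence.

*Far components have little effect.* Fix $i$ and $n$, and put
$$\Delta_u=\min\Big\{1,\Big|\ln\frac{q_u+\beta}{q'_u+\beta}\Big|\Big\},\qquad\Delta_*=\min\Big\{1,\Big|\ln\frac{q+\beta}{q'+\beta}\Big|\Big\}.$$
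Let $c_u\ge0$ be coefficients with sum at most 1. They may depend on $\Pi$, on $Y$, and on the labels outside the far components. We claim that, when $\Pi$ is the simulated history,
$$\mathbb E\sum_uc_u\Delta_u\le\eta\qquad\text{and}\qquad\mathbb E\Delta_*\le\eta.\tag{A5}$$

Add the far components $\chi_1,\chi_2,\dots$ to $\psi_{i,n}$ one at a time. At step $k$, condition on $\omega$ outside the nodes of $\chi_k$. This fixes all the functions
$$X\mapsto\beta+g\big(X+(\psi_{i,n}+\chi_1+\dots+\chi_{k-1})[\omega]\big),$$
where $g$ ranges over all $g_{i,\Pi}$ and $g_{i,\Pi,u}$. There are at most $2^{C+1}$ of them.

By G2, Lemma 4 applies to each. So all of them have $\bar\Delta(Y)\le\tau$, except with probability $2^{C+3}e^{-B}\le\tau$ over $Y$. The nodes of $\chi_k$ lie above layer $(n-1)\sigma$, so their labels are independent of $Y$, the simulated $\Pi$ and the coefficients. Step $k$ therefore contributes at most $2\tau$ to either expectation. There are at most $|E|$ steps, and the triangle inequality gives A5.

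*The coupling.* While the two histories agree, couple each shard's posts optimally. We bound the probability that the histories agree before round $n$ and the posts of shard $i$ then differ. On the event of agreement, we may use either history.

Suppose first that $q'\ge2^b\beta$. Since
$$\sum_u\min\Big\{\frac{q_u}q,\frac{q'_u}{q'}\Big\}\ge\frac{\sum_u\min\{q_u,q'_u\}}{\max\{q,q'\}},$$
the total variation distance between the two posts is at most
$$\sum_u\frac{(q'_u-q_u)_+}{q'}+\frac{(q-q')_+}q\ \le\ \sum_u\frac{q'_u+\beta}{q'}\,\Delta_u+2\Delta_*.$$
Here we used $(x-y)_+\le x\min\{1,|\ln(x/y)|\}$. The coefficients of the $\Delta_u$ sum to at most 2. Neither they nor the condition on $q'$ involve far labels. By A5, this case contributes at most $4\eta$.

Suppose instead that $q'<2^b\beta$. Then either $\Delta_*=1$ or $q\le6\cdot2^b\beta$. The first event has probability at most $\eta$, by A5. A real history has probability at most its value $q$, so the second event has probability at most $2^C\cdot6\cdot2^b\beta\le\eta$.

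Summing over $i$ and $n$, the coupling fails with probability at most $6SN\eta=0.06$. □

### 5.6 Proof of Theorem 4

The hypothesis of Lemma 5 holds once $m\ge C^5\kappa^{-2}(SN|E|)^{O(1)}$. For the wide ladder, $|E|\le2WT\le4T^3$, so $\kappa^{-1}=\exp(O(N^3\sigma^3))$. For the thin ladder, $\kappa^{-1}=64^L=(4S)^{O(1)}$. The assumptions in (a) and (b) therefore suffice when $c$ is large.

Fix a true ladder. Say that an output *escapes* it if the output is correct on all anchors and has $\sum_i|s_{T,i}|>4W$. If $\|\mathbf v\|_\infty<1$ and the label $\omega(T,i)$ is independent of $\mathbf v$, then $\mathbb E|s_{T,i}|\le1$. By Markov's inequality, the output of the simulated transcript escapes with probability at most $1/4$.

Now apply Lemmas 1 and 5, and undo the Poisson sampling. With probability at least
$$1-0.25-0.1-0.01-0.01>1/2,$$
the distribution is $\rho$-separable and the real output does not escape this ladder.

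Suppose that the output fails to escape $k$ true ladders. If it is correct on all anchors, Lemma 2 shows that its error is at least $k\lambda^*/(4m)$. Otherwise it errs on one of the $O(\rho^2\ln m)$ anchors. Since $m/\rho^5$ exceeds a large constant, that anchor has mass at least $\rho^2/m\ge P\lambda^*/(4m)$, so the same bound holds.

Averaging over the labellings,
$$\mathbb E\big[\mathrm{err}(\mathbf w)\,\mathbf 1\{\rho\text{-separable}\}\big]\ge\frac{P\lambda^*}{8m}.$$
Some $\rho$-separable distribution thus has at least this expected error. Recall that $P=\Omega(\rho^2/T^3)$ and $T=N\sigma$. The bound is $\Omega(\rho^2/(mN^2\sigma^2\ell))$ for the wide ladder and $\Omega(\rho^2/(mN^3\sigma^3))$ for the thin ladder. Taking the larger of this bound and that of Theorem 1 proves (a) and (b). □

### 5.7 Analysis

Fix $\rho\ge2$, $S\le\rho^{4/3}$ and $N$. Let $m$ grow, take $M=\lceil c\rho^2\ln m\rceil$, and allow $m^{1/6}$ bits of communication. Figure 1 eventually fits within this budget. By Theorems 2 and 4, for all large $m$,
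$$\frac{\rho^2}{\Lambda\,m\min\{S,N^2\}}\ \le\ \inf_{\text{protocols}}\ \sup_{\text{distributions}}\ \mathbb E\,\mathrm{err}(\mathbf w)\ \le\ \frac{512\,\rho^2}{m\min\{S,N^2\}}.$$
Matching serial training within a constant factor therefore takes $\sqrt S$ rounds, up to logarithmic factors in $S$. Larger shards do not reduce this number. Nor does any change of local learner, mixing coefficients or message format.

Each example in the hard distributions has an $O(M\log m)$-bit description, so Figure 2 also fits within the budget on them. The same data thus require about $\sqrt S$ rounds for one weight vector and two rounds for a vote of three.

## 6 Conclusions

For large random shards, $N$ rounds of communication are worth about $N^2$ shards when the result must be a single weight vector, and parameter mixing with momentum attains this limit. Some slowdown with the number of shards is therefore unavoidable in the worst case. Its source is the requirement of a single weight vector, since voting removes it.

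Two cases remain open. For polynomially large shards, our bounds place the number of rounds between about $S^{1/3}$ and $S^{1/2}$. For $S>\rho^{4/3}$, we have not determined the optimal rate.
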